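# A Branching Partial Linearization Method for Non-Convex Optimization Problems on Product Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization of the sum of a smooth function and a convex separable function over a product of compact convex sets. If the smooth term is convex, Konnov's adaptive partial linearization method finds an $\varepsilon$-optimal point in $O(1/\varepsilon)$ component-wise steps. We extend this estimate to smooth terms that may be non-convex in $r$ directions, keeping global optimality as the goal. After a random linear perturbation of size $\sigma$ in these directions, a branching version of the method still has expected complexity $O(1/\varepsilon)$. Non-convexity costs a factor $O(1+D/\sigma)^{r/2}$, where $D$ is the width of the feasible set in these directions. We also prove a matching lower estimate for all randomized methods based on partial linearization subproblems.

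## 1 Introduction

Many large optimization problems consist of parts that are easy to handle once the cost joining them is made linear. A standard model is
$$\min_{x\in X}\to\ \mu(x)=f(x)+\sum_{i=1}^n h_i(x_i),\qquad X=X_1\times\dots\times X_n,\tag{1}$$
where $f$ is smooth, the functions $h_i$ are convex, and the sets $X_i$ are convex and compact. The conditional gradient method [1] and the partial linearization (PL) method [2] reduce (1) to subproblems
$$\min_{y_i\in X_i}\to\ \langle g_i,y_i\rangle+h_i(y_i),\tag{2}$$
where $g_i$ is a partial gradient of $f$.

Konnov [3] proposed to update one component at a time, choosing any component whose gap reaches the current tolerance. For non-convex $f$ he proved stationarity of the limit points [3, Theorem 1]. For convex $f$ he proved [3, Theorem 3] that the optimal value is attained within $\varepsilon$ after
$$O(\Lambda/\varepsilon)\ \text{ iterations},\qquad \Lambda=n^2L\rho^2.\tag{3}$$
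Here $L$ bounds the Lipschitz constants of the partial gradients, and $\rho$ bounds the diameters of the sets $X_i$.

In the convex case, estimates of order $1/\varepsilon$ are also known for random [4], cyclic [5], and more general [6] choices of components. This order cannot be improved in high dimension [7]. In the non-convex case, the general estimates have order $1/\varepsilon^2$ and concern only stationarity [6, 8]. Faster local rates hold for away-step variants under a Kurdyka–Łojasiewicz condition [9].

A problem with $r$ non-convex directions can be solved globally by means of about $\varepsilon^{-r/2}$ convex problems, as Vavasis [10] did for quadratic programs. Together with (3), this gives the order $\varepsilon^{-1-r/2}$. Branch-and-bound methods do better near non-degenerate minimizers [11, 12], but their estimates involve growth constants of the instance, which may vanish.

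Perturbations are known to remove degeneracy, both qualitatively [13] and in the quantitative sense of smoothed analysis [14]. The closest smoothed results known to us treat binary programs [15] and low-rank quasi-concave minimization over integral polytopes [16]. Both rely on a finite set of candidate solutions. Random convex quadratic perturbations are studied in [17].

Our goal is to remove convexity from (3) while keeping its conclusion. Let $D$ be the width of $X$ in the $r$ non-convex directions, and let $\sigma\ge0$ be the size of a random linear perturbation in these directions. Set
$$\kappa=\min\{D/\sigma,\ rD^2/\varepsilon\},\tag{4}$$
where $D/0=+\infty$. We show that a globally $\varepsilon$-optimal point of the perturbed problem can be found with expected complexity
$$O(1+\kappa)^{r/2}\cdot O(\Lambda/\varepsilon),$$
apart from a logarithmic term (Theorem 2). For $r=0$ there is no perturbation, and we recover (3). For any fixed $r$ and $\sigma>0$, the order $\varepsilon^{-1-r/2}$ drops to $\varepsilon^{-1}$, with no growth or non-degeneracy assumption.

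We also show that, once $\kappa$ and $\Lambda/\varepsilon$ exceed absolute constants, every randomized method needs $\Omega(\kappa)^{r/2}\cdot\Omega(\Lambda/\varepsilon)$ subproblems (Theorem 3). Thus the exponent $r/2$ and the product form of the estimate are both exact.

Several ingredients are borrowed. The inner cycle is that of [3], and its randomized version follows [4]. The outer level is a branch-and-bound scheme with evaluations of increasing accuracy; cf. [12, 18]. Our volume estimate uses Minty's change of variables [19], which was applied to genericity in [13] and to integrals of duality gaps in [20]. The lower estimate uses the sign-guessing technique; see [21].

Below, $\|\cdot\|$ is the Euclidean norm, $\mathbb E$ denotes expectation, and $\omega_r$ is the volume of the unit ball in $\mathbb R^r$. We recall that $\omega_r\le(2\pi e/r)^{r/2}$.

## 2 Problem formulation and auxiliary properties

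We impose the following conditions on problem (1).

**(A1)** Each set $X_i\subset\mathbb R^{N_i}$ is non-empty, convex, compact, and has diameter at most $\rho>0$. Each $h_i$ is convex, lower semi-continuous, and finite on $X_i$. We write $N=\sum_iN_i$ and $h(x)=\sum_i h_i(x_i)$.

**(A2)** For an $r\times N$ matrix $A$ and a vector $c\in\mathbb R^r$,
$$f(x)=f_0(x)-\tfrac12\|Ax\|^2-\langle c,Ax\rangle .$$
The function $f_0$ is convex and continuously differentiable, and its $i$-th partial gradient is Lipschitz continuous in $x_i$ with constant $L>0$. A cube $Q\supseteq AX$ with side $D>0$ and edges parallel to the axes is known.

The case $r=0$, in which $Q$ is a point, is the setting of (3). Every function with a Lipschitz continuous gradient satisfies (A2) with some $r\le N$; see Section 7.

The vector $c$ represents the perturbation and is arbitrary until Section 5. We denote the goal function by $\mu_c$ and its minimal value on $X$ by $\mu_c^*$. A point $x\in X$ is *$\varepsilon$-optimal* if $\mu_c(x)\le\mu_c^*+\varepsilon$.

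For $u\in\mathbb R^r$ define
$$F_c(x,u)=\mu_c(x)+\tfrac12\|Ax-u\|^2=f_0(x)-\langle c+u,Ax\rangle+\tfrac12\|u\|^2+h(x).\tag{5}$$
Thus $F_c(\cdot,u)$ is a convex majorant of $\mu_c$. The function
$$\Theta_c(u)=\min_{x\in X}F_c(x,u)-\mu_c^*$$
is non-negative and continuous in $(c,u)$.

**Lemma 1.** *For all $x\in X$ and $c,c',u,u'\in\mathbb R^r$:*

*(a)* $\sqrt{F_c(x,u')-\mu_c^*}\le\sqrt{F_c(x,u)-\mu_c^*}+\|u-u'\|/\sqrt2$;

*(b)* $\langle c-c',(u+c)-(u'+c')\rangle\ge-\Theta_c(u)-\Theta_{c'}(u')$.

**Proof.** The number $\sqrt{F_c(x,u)-\mu_c^*}$ is the norm of the vector $\big(\sqrt{\mu_c(x)-\mu_c^*},\,(Ax-u)/\sqrt2\big)$. Hence (a) is the triangle inequality.

Set $d=c-c'$. By (5),
$$F_{c'}(x,u+d)=F_c(x,u)+\langle u,d\rangle+\tfrac12\|d\|^2.$$
Minimization in $x$ gives
$$\mu_{c'}^*\le\mu_c^*+\Theta_c(u)+\langle u,d\rangle+\tfrac12\|d\|^2 .$$
By symmetry,
$$\mu_c^*\le\mu_{c'}^*+\Theta_{c'}(u')-\langle u',d\rangle+\tfrac12\|d\|^2 .$$
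The sum of these inequalities is (b). $\Box$

## 3 The descent method with branching

Let $G=\phi+h$, where $\phi$ is smooth and satisfies
$$\phi(x+d)\le\phi(x)+\langle\phi'(x),d\rangle+\tfrac12L\|d\|^2\tag{6}$$
whenever only one component $d_i$ of $d$ is non-zero. By (A2), both $F_c(\cdot,u)$ and $\mu_c$ have this form. The gaps of $G$ are
$$\varphi_i(x)=\max_{y_i\in X_i}\{\langle\phi_i'(x),x_i-y_i\rangle+h_i(x_i)-h_i(y_i)\}\ge0,\qquad\varphi(x)=\sum_{i=1}^n\varphi_i(x).$$
One subproblem (2) gives $\varphi_i(x)$ and a maximizer $y_i(x)$. If $\phi$ is convex, the gradient inequality yields
$$G(x)-\min_XG\le\varphi(x).\tag{7}$$

We use the cycle from [3] with both line-search parameters equal to $1/2$.

**Basic cycle (PL).** The input consists of $G$, a point $x\in X$, and an accuracy $t>0$.

*Step 1:* Choose an index $s$ with $\varphi_s(x)\ge t/n$. If there is none, return $x$.

*Step 2:* Set $d_s=y_s(x)-x_s$ and $d_i=0$ for $i\ne s$. Find the largest $\lambda\in\{1,1/2,1/4,\dots\}$ such that
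$$G(x+\lambda d)\le G(x)-\tfrac12\lambda\varphi_s(x).$$
Replace $x$ by $x+\lambda d$ and go to Step 1.

The function $q(a)=a^2/(2a+4L\rho^2)$ used below is convex and increasing for $a\ge0$.

**Lemma 2.** *If $\varphi_s(x)>0$, then Step 2 decreases $G$ by at least $q(\varphi_s(x))$. If $G(x)-\min_XG\le\Delta$ at the input point, the cycle returns a point with $\varphi\le t$ after at most*
$$\frac{\Delta}{q(t/n)}=\frac{2\Delta}{t}\Big(n+\frac{2\Lambda}{t}\Big)$$
*iterations.*

**Proof.** From (6) and the convexity of $h_s$,
$$G(x+\lambda d)\le G(x)-\lambda\varphi_s(x)+\tfrac12L\rho^2\lambda^2,\qquad\lambda\in[0,1].$$
The test is therefore passed whenever $\lambda\le\varphi_s(x)/(L\rho^2)$. The accepted stepsize satisfies
$$\lambda\ge\min\Big\{1,\frac{\varphi_s(x)}{2L\rho^2}\Big\}\ge\frac{\varphi_s(x)}{\varphi_s(x)+2L\rho^2},$$
which proves the first assertion. Each iteration decreases $G$ by at least $q(t/n)$, and the second assertion follows. $\Box$

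The upper level applies this cycle to several majorants (5). Denote by $u_P$ the centre of a cube $P$. Choose $z^0\in X$ and a number $t_0>0$ not less than the gap of $F_c(\cdot,u_Q)$ at $z^0$. This set-up needs at most $2n$ subproblems. If $r\ge1$, take $t_0$ of the form $4^krD^2/8$ with an integer $k\ge0$. Set
$$t_l=4^{-l}t_0,\qquad b_l=\min\{D,\sqrt{8t_l/r}\},$$
with $b_l=D$ if $r=0$. Then $b_0=D$, and $b_l$ equals $b_{l-1}$ or $b_{l-1}/2$. For a cube $P$ with side $b_l$,
$$\tfrac12\|u-u_P\|^2\le t_l\qquad\forall u\in P.\tag{8}$$

**Method (Upper level).** Set $\mathcal L_0=\{Q\}$ and $z_Q=z^0$. Stage $l=1,2,\dots$ has three steps.

*Step 1:* Divide each cube of $\mathcal L_{l-1}$ into cubes with side $b_l$. Each cube yields either one or $2^r$ new cubes.

*Step 2:* For each new cube $P$, apply the basic cycle to $F_c(\cdot,u_P)$ with accuracy $t_l$, starting from the point of the parent cube. Denote the output by $z_P$ and set $v_P=F_c(z_P,u_P)$.

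*Step 3:* Let $v^l$ be the least value $v_P$, and let $z^l$ be the corresponding point. Form $\mathcal L_l$ from the new cubes with $v_P\le v^l+2t_l$.

The method does not use the values of $L$, $\rho$, or $\sigma$. For $r=0$ it is the method of [3] with tolerances $t_l/n$.

**Proposition 1.** *For every $l\ge0$, the point $z^l$ is $2t_l$-optimal, and*
$$F_c(z_P,u)\le\mu_c^*+9t_l\qquad\forall P\in\mathcal L_l,\ \forall u\in P.\tag{9}$$

**Proof.** Fix a solution $x^*$. Regard $Q$ as the only new cube of stage $0$, with $v^0=v_Q=F_c(z^0,u_Q)$.

Suppose that a new cube $P$ of stage $l$ contains $Ax^*$, as is the case for $l=0$. By (7) and (8),
$$v_P\le F_c(x^*,u_P)+t_l\le\mu_c^*+2t_l .$$
Since $v^l\ge\mu_c^*$, this cube is retained, so a new cube of stage $l+1$ also contains $Ax^*$. By induction, $\mu_c(z^l)\le v^l\le\mu_c^*+2t_l$ for all $l$.

Every retained cube thus has $v_P\le\mu_c^*+4t_l$. Lemma 1(a) and (8) give $F_c(z_P,u)-\mu_c^*\le(2\sqrt{t_l}+\sqrt{t_l})^2$, which is (9). $\Box$

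**Theorem 1.** *Let (A1) and (A2) hold. Then each stage is finite, $\mu_c(z^l)\to\mu_c^*$, and $\{z^l\}$ has limit points, all of which are global solutions of (1).*

**Proof.** Apply Lemma 2 and Proposition 1, together with the compactness of $X$ and the lower semi-continuity of $\mu_c$. $\Box$

## 4 A modification of the index selection

Step 1 of Basic cycle (PL) may require $n$ subproblems. The next version allows us to count every subproblem without losing this factor.

**Basic cycle (RPL).** Repeat the following trial, using independent random choices.

*Step 1:* With probability $1/n$, compute $\varphi(x)$ and return $x$ if $\varphi(x)\le t$.

*Step 2:* Choose $s$ uniformly from $\{1,\dots,n\}$. If $\varphi_s(x)>0$, update $x$ as in Step 2 of Basic cycle (PL).

**Lemma 3.** *If $G(x)-\min_XG\le\Delta$ at the input point, then Basic cycle (RPL) stops almost surely. The expected number of subproblems is at most $2n+2\Delta/q(t/n)$.*

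**Proof.** A trial that starts with $\varphi(x)>t$ does not stop the cycle. By Lemma 2 and the convexity of $q$, its conditional expected decrease is at least
$$\frac1n\sum_{i=1}^nq(\varphi_i(x))\ge q(t/n).$$
Since $G$ never increases, the expected number of these trials is at most $\Delta/q(t/n)$.

Any other trial stops the cycle with probability $1/n$, so the expected number of the other trials is at most $n$. Finally, each trial solves at most two subproblems in conditional expectation. $\Box$

The output again satisfies $\varphi\le t$. Hence Proposition 1 and Theorem 1 hold almost surely for this version.

## 5 Convergence rates

It remains to estimate the number of retained cubes. We use the following model of the perturbation.

**(A3)** The data $X$, $h$, $f_0$, $A$, and $Q$ are fixed. The coordinates of $c$ are independent random variables with unimodal densities bounded by $1/\sigma$.

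This includes uniform distributions on intervals of length $\sigma$ and normal distributions with variance $\sigma^2/(2\pi)$. By $\sigma=0$ we mean that $c$ is an arbitrary fixed vector. All selection rules are taken to be measurable.

**Proposition 2.** *Let (A1)–(A3) hold with $r\ge1$ and $\sigma>0$. Then, for every $\tau>0$,*
$$\mathbb E\,\mathrm{vol}\{u\in Q:\Theta_c(u)\le\tau\}\le\omega_r\,[2\tau(1+D/\sigma)]^{r/2}.\tag{10}$$

**Proof.** First let $c$ be uniform on a box $C$ with sides $\sigma_1,\dots,\sigma_r$. Set $k_j=1+D/\sigma_j$ and $K=\mathrm{diag}(k_1,\dots,k_r)$. Consider the compact set
$$\Omega=\{(c,u)\in C\times Q:\Theta_c(u)\le\tau\}.$$
The change of variables $(c,u)\mapsto(c,w)$ with $w=u+c+Kc$ preserves volume. On $\Omega$, the coordinate $w_j$ lies in an interval of length $D+\sigma_j+k_j\sigma_j=2k_j\sigma_j$.

If two points of $\Omega$ have the same $w$, then $(u+c)-(u'+c')=-K(c-c')$. Lemma 1(b) gives
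$$\langle K(c-c'),c-c'\rangle\le2\tau .$$
So $K^{1/2}$ maps each section with fixed $w$ onto a set of diameter at most $\sqrt{2\tau}$. By the isodiametric inequality [22, Section 2.2], a set of diameter $d$ in $\mathbb R^r$ has volume at most $\omega_r(d/2)^r$. Each section therefore has volume at most $\omega_r(\tau/2)^{r/2}\prod_jk_j^{-1/2}$. Integration in $w$ yields
$$\frac{\mathrm{vol}\,\Omega}{\mathrm{vol}\,C}\le\omega_r(2\tau)^{r/2}\prod_{j=1}^r(1+D/\sigma_j)^{1/2}.\tag{11}$$
The left-hand side is the expectation in (10).

In the general case, let $p_j$ be the density of $c_j$. For $y>0$ the set $\{p_j>y\}$ is an interval of some length $\sigma_j(y)$, and $\int_0^{1/\sigma}\sigma_j(y)\,dy=1$. We can generate $c_j$ by drawing $y_j$ with density $\sigma_j(\cdot)$ and then drawing a uniform point of $\{p_j>y_j\}$.

Estimate (11) holds conditionally on the independent variables $y_j$. Since $\mathbb E[1/\sigma_j(y_j)]\le1/\sigma$, Jensen's inequality gives (10). $\Box$

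For $0<\varepsilon<2t_0$, let
$$l(\varepsilon)=\lceil\log_4(2t_0/\varepsilon)\rceil$$
be the first stage with $2t_l\le\varepsilon$. Denote by $V(\varepsilon)$ the total work at stages $1,\dots,l(\varepsilon)$. For Basic cycle (PL), work means the number of iterations, as in [3]. For Basic cycle (RPL), it means the number of all subproblems (2).

By (9), each cycle of stage $l$ starts with an error of at most $\Delta=9t_{l-1}=36t_l$. By Lemmas 2 and 3, its expected work, given $c$ and the preceding history, is at most
$$146n+288\Lambda/t_l .\tag{12}$$

Let $m_l$ be the number of cycles at stage $l\le l(\varepsilon)$. If $r=0$, then $m_l=1$, so suppose that $r\ge1$. Since $t_l>\varepsilon/8$, we always have
$$m_l\le(D/b_l)^r\le(1+rD^2/\varepsilon)^{r/2}.\tag{13}$$

Now let $\sigma>0$. The cubes of $\mathcal L_l$ have disjoint interiors, and $\Theta_c\le9t_l$ on each of them by (9). If $b_l<D$, Proposition 2 gives
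$$\mathbb E|\mathcal L_l|\le\frac{\omega_r[18t_l(1+D/\sigma)]^{r/2}}{(8t_l/r)^{r/2}}\le[4.5\pi e(1+D/\sigma)]^{r/2}.$$
The last bound also holds if $b_l=D$, because there is then only one cube. Since $m_l\le2^r|\mathcal L_{l-1}|$ and $18\pi e<154$,
$$\mathbb E\,m_l\le[154(1+D/\sigma)]^{r/2}.\tag{14}$$

Finally,
$$\sum_{l=1}^{l(\varepsilon)}\frac1{t_l}\le\frac{4}{3t_{l(\varepsilon)}}\le\frac{32}{3\varepsilon}.$$
Multiplying (12) by the smaller of the bounds (13) and (14), and summing over the stages, proves our main result.

**Theorem 2.** *Let (A1)–(A3) hold with $\sigma\ge0$, let $0<\varepsilon<2t_0$, and let $\kappa$ be given by (4). With either basic cycle, the point $z^{l(\varepsilon)}$ is $\varepsilon$-optimal, and*
$$\mathbb E\,V(\varepsilon)\le[154(1+\kappa)]^{r/2}\left(3072\,\frac{n^2L\rho^2}{\varepsilon}+146\,n\,l(\varepsilon)\right).$$

Randomness affects only the amount of work, since the output is $\varepsilon$-optimal for every $c$. The logarithmic term accounts for steps with $\lambda=1$. If $t_0\le nL\rho^2$, then $n\le\Lambda/t_l$ in (12), and this term can be absorbed into the first one.

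**Remark 1.** Estimate (14) holds for any inner method that minimizes the majorants within $t_l$. For fixed $r$ and $\sigma>0$, the expected number of convex problems is thus $O(\log(1/\varepsilon))$, in place of $O(\varepsilon^{-r/2})$.

**Remark 2.** Lemmas 2 and 3 do not use convexity of $\phi$. Apply one more cycle to $G=\mu_c$, starting from $z^{l(\varepsilon)}$ with $t=\varepsilon$. Its expected work is at most $6n+8\Lambda/\varepsilon$. The output is $\varepsilon$-optimal and also has gap at most $\varepsilon$.

## 6 A lower complexity estimate

We now consider an arbitrary randomized method. It knows $f_0$, $A$, $c$, $Q$, and all the constants, and it may perform unlimited computations. It learns about $X_i$ and $h_i$ from an oracle. Given $i$ and any vector $g_i$, the oracle returns a solution of (2), selected by a rule that is part of the instance. Values of $h_i$ at convex combinations of returned points are free. The method may output any point.

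The method of Section 3 with Basic cycle (RPL), started from a point supplied by the oracle, belongs to this class.

Fix $n,r\ge1$, positive numbers $L,\rho,D,\varepsilon$, and $\sigma\ge0$, such that
$$\varepsilon\le\Lambda/65,\qquad M:=(\kappa/547)^{r/2}\ge8.\tag{15}$$
Take $Q=[0,D]^r$, and let $c$ be uniform on $[0,\sigma]^r$. Set $\alpha=\sigma/D$. Then $c=\alpha v$ for some $v\in Q$, where we take $v=0$ if $\sigma=0$. Note that $\alpha\kappa\le1$.

We construct a random instance, independently of $c$. It hides a few good locations in $Q$, and testing one location costs about $\Lambda/\varepsilon$ calls.

Let $u^1,\dots,u^m$ be a maximal subset of $Q$ with pairwise distances at least $\sqrt{32\varepsilon}$. We call these points *sites*. Set
$$T=\lfloor\Lambda/(65\varepsilon)\rfloor\ge\Lambda/(130\varepsilon),\qquad\gamma=\rho/(2\sqrt rD).$$
Let $e^{jk}$, for $1\le j\le m$ and $1\le k\le T$, be the coordinate vectors of $\mathbb R^{mT}$. Site $j$ has the following *candidates* in $\mathbb R^r\times\mathbb R^{mT}$, each with price $\frac12(1+\alpha)\|u^j\|^2$:

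- The *signed* candidates are $(\gamma u^j,\pm\frac\rho2e^{jk})$. For each $k$, a fair random sign determines which one of the pair is present.
- The *central* candidate is $(\gamma u^j,0)$. It is present with probability $2/M$, and in that case the site is called *good*.

All these choices are independent. Let $Y$ be the convex hull of the present candidates. For $y\in Y$, let $H(y)$ be the least average price in a representation of $y$ as their convex combination. The function $H$ is convex and polyhedral. Writing $x_i=(x_i',x_i'')$, define
$$X_i=Y,\qquad h_i=H/n,\qquad Ax=\frac1{\gamma n}\sum_{i=1}^nx_i',\qquad f_0(x)=\frac L2\Big\|\sum_{i=1}^nx_i''\Big\|^2 .$$
The squared diameter of $Y$ is at most $\rho^2/4+\rho^2/2$, and $AX\subseteq Q$. Hence (A1) and (A2) hold. Neither $A$ nor $f_0$ depends on the random choices.

**Lemma 4.** *For each $c$, the following holds with probability at least $1-e^{-2}$: if $x$ is $\varepsilon$-optimal, then every site nearest to $Ax$ is good.*

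**Proof.** Choose a cube $P\subseteq Q$ that contains $v$ and has diagonal $\sqrt{\varepsilon\kappa}$. This is possible because $\varepsilon\kappa\le rD^2$. By maximality, the balls of radius $\sqrt{32\varepsilon}$ around the sites cover $Q$. The number of these balls that meet $P$ is at least
$$\frac{(\varepsilon\kappa/r)^{r/2}}{\omega_r(32\varepsilon)^{r/2}}\ge\Big(\frac{\kappa}{64\pi e}\Big)^{r/2}\ge M .$$
With probability at least $1-(1-2/M)^M\ge1-e^{-2}$, one of their centres $u^j$ is good. Assume this event. Since $\kappa\ge547$,
$$\frac\alpha2\|u^j-v\|^2\le\frac{\alpha\varepsilon}2\big(\sqrt\kappa+\sqrt{32}\big)^2\le\varepsilon .$$
Placing every component at the central candidate of this site shows that
$$\mu_c^*+\tfrac\alpha2\|v\|^2\le\varepsilon.\tag{16}$$

Now let $x$ be $\varepsilon$-optimal. Take a cheapest representation of each $x_i$, and average the weights over $i$. Let $\pi_j$ be the resulting total weight of site $j$, and let $w_{jk}$ be the weight of its $k$-th present signed candidate. Then
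$$Ax=\sum_j\pi_ju^j,\qquad f_0(x)=\frac\Lambda8\sum_{j,k}w_{jk}^2,$$
and
$$\mu_c(x)+\frac\alpha2\|v\|^2=\frac12\sum_j\pi_j\|u^j-Ax\|^2+\frac\alpha2\sum_j\pi_j\|u^j-v\|^2+f_0(x).$$
By (16), each of the three non-negative terms on the right is at most $2\varepsilon$.

Let $u^j$ be a site nearest to $Ax$. Every other site is at distance at least $\sqrt{8\varepsilon}$ from $Ax$. The first term therefore gives $4\varepsilon(1-\pi_j)\le2\varepsilon$, so $\pi_j\ge1/2$.

If this site were not good, we would have $\sum_kw_{jk}=\pi_j$, and hence
$$f_0(x)\ge\frac{\Lambda\pi_j^2}{8T}\ge\frac{\Lambda}{32T}>2\varepsilon .$$
This contradiction completes the proof. $\Box$

**Theorem 3.** *Let (15) hold, and let $c$ be uniform on $[0,\sigma]^r$. Suppose that a method outputs an $\varepsilon$-optimal point with probability at least $2/3$ on every instance satisfying (A1) and (A2) with the given parameters, in every dimension $N$. Then there is an instance, independent of $c$, on which its number $V$ of oracle calls satisfies*
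$$\mathbb E\,V\ge\frac1{2080}\Big(\frac{\kappa}{547}\Big)^{r/2}\frac{n^2L\rho^2}{\varepsilon}.$$
*The probability and the expectation are taken over $c$ and the random choices of the method.*

**Proof.** It suffices to prove the inequality on average over the finitely many instances constructed above.

We first specify the oracle. On a query $g_i$, it orders all candidates $y$, present or not, by increasing value of
$$\langle g_i,y\rangle+\mathrm{price}(y)/n.$$
Ties are resolved in a fixed order in which signed candidates precede central ones. The oracle inspects candidates in this order and returns the first present one. By the definition of $H$, this point solves (2). Inspecting a candidate means reading its sign or the status of its site, unless this has been read before.

Follow the run until a good status is read. If the method stops earlier with output $x$, read in addition the status of a site nearest to $Ax$.

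During this process, the free values of $h_i$ carry no additional information. Indeed, only signed candidates have been returned. For a convex combination of them, the last $mT$ coordinates determine the weights of all signed candidates, and these weights sum to one. The representation is therefore unique, and $H$ equals the known average price.

Consequently, each new variable to be read is determined by $c$, the random choices of the method, and the variables already read. Conditionally on this information, it has its original distribution.

Let $J$ be the number of statuses read by the oracle in this process. By Lemma 4, a good status is read with probability at least $2/3-e^{-2}>1/2$. Each newly read status is good with conditional probability $2/M$. Hence
$$\frac2M(\mathbb EJ+1)\ge\frac12,\qquad\text{so}\qquad\mathbb EJ\ge\frac M4-1\ge\frac M8 .$$

Let $S$ be the number of signs read. Each newly read sign ends the current call with conditional probability $1/2$. Therefore $\mathbb ES\le2\,\mathbb EV$.

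In every query, the value of a central candidate is the mean of the two values in any signed pair of its site. Thus at least one member of each pair precedes it. The oracle can read a status only after it has read all $T$ signs of that site, so $S\ge TJ$. We conclude that
$$\mathbb EV\ge\frac{TM}{16}\ge\frac{M\Lambda}{2080\,\varepsilon}.\qquad\Box$$

For $\sigma=0$, Theorem 3 shows that the order $\varepsilon^{-1-r/2}$ is exact. So the order $1/\varepsilon$ cannot be extended to this non-convex class without a perturbation.

## 7 Some classes of applications

### 7.1 Functions with Lipschitz continuous gradients

Let the unperturbed smooth term $\bar f$ have a gradient with Lipschitz constant $\ell$. Then (A2) holds with $A=\sqrt\ell\,I$, $f_0=\bar f+\frac\ell2\|\cdot\|^2$, and $L=2\ell$. After an arbitrarily small Gaussian perturbation of the linear term, every such problem is solved globally with expected work $O(1/\varepsilon)$. In this generality the constant is exponential in $N$.

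### 7.2 Indefinite quadratic problems

If the Hessian of a quadratic cost has $r$ negative eigenvalues, its spectral decomposition gives (A2) with this $r$. The exponent in Theorem 2 then depends neither on the number of variables nor on the structure of $X_i$ and $h_i$.

### 7.3 Network problems with economies of scale

In the path flow model of [3, Section 6.2] with bounded demands, a subproblem amounts to finding a shortest path and solving a one-dimensional problem. Suppose that the arc terms of the goal function have Lipschitz continuous derivatives, and that all but $r$ of them are convex. Then $Ax$ can be taken as a multiple of the vector of flows on these $r$ arcs. Condition (A3) describes small random tolls on them.

## 8 Conclusions

We extended the complexity estimate of the adaptive PL method from convex problems to global minimization of randomly perturbed non-convex problems. The order $n^2L\rho^2/\varepsilon$ is preserved, and non-convexity contributes a factor that stays bounded as $\varepsilon\to0$. Under (15), the upper and lower estimates agree up to the logarithmic term and absolute constants, including the constant in the base of the power. In particular, the exponential dependence on $r$ cannot be avoided by any method of this class. We did not optimize the constants or carry out numerical tests.

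## References

1. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Nav. Res. Logist. Quart. 3, 95–110 (1956)
2. Mine, H., Fukushima, M.: A minimization method for the sum of a convex function and a continuously differentiable function. J. Optim. Theory Appl. 33, 9–23 (1981)
3. Konnov, I.V.: An adaptive partial linearization method for optimization problems on product sets. arXiv preprint (May 2016)
4. Lacoste-Julien, S., Jaggi, M., Schmidt, M., Pletscher, P.: Block-coordinate Frank–Wolfe optimization for structural SVMs. Proc. ICML (2013)
5. Beck, A., Pauwels, E., Sabach, S.: The cyclic block conditional gradient method for convex optimization problems. SIAM J. Optim. 25, 2024–2049 (2015)
6. Braun, G., Halbey, J., Pokutta, S., Woodstock, Z.: Flexible block-iterative analysis for the Frank–Wolfe algorithm. arXiv:2409.06931
7. Lan, G.: The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550
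8. Lacoste-Julien, S.: Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345
9. Bomze, I., Rinaldi, F., Zeffiro, D.: Projection free methods on product domains. arXiv:2302.04839
10. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. 57, 279–311 (1992)
11. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Global Optim. 5, 253–265 (1994)
12. Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. Proc. NIPS (2011)
13. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. 139, 2519–2527 (2011)
14. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51, 385–463 (2004)
15. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35, 855–881 (2006)
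16. Kelner, J.A., Nikolova, E.: On the hardness and smoothed complexity of quasi-concave minimization. Proc. FOCS (2007)
17. Cortild, D., Cartis, C.: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282
18. Sen, R., Kandasamy, K., Shakkottai, S.: Multi-fidelity black-box optimization with hierarchical partitions. Proc. ICML (2018)
19. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346 (1962)
20. Carlier, G., Pegon, P., Tamanini, L.: Convergence rate of general entropic optimal transport costs. Calc. Var. Partial Differ. Equ. 62, Art. 116 (2023)
21. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inform. Theory 63, 4709–4724 (2017)
22. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
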